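# A Sharp Threshold for the Wrinkling of Weakly Driven Straight Contours under the Mixed $L^2$–$H^{-1}$ Segmentation Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sun, Song and Guo minimize a softmax Cahn–Hilliard segmentation energy by a gradient flow with mobility $1-\Delta$, chosen to make contours evolve more smoothly. We determine the limit of this smoothing for two complementary phases, a constant noise-free image, and a small constant data force $\eta$. For interface width $\varepsilon\le1$ we construct a straight traveling contour. Up to a relative error $O(\eta)$ in the threshold, it is spectrally stable against complementary perturbations when $3\eta^2<\varepsilon$, and unstable when $3\eta^2>\varepsilon$. Neither the $L^2$ flow nor the $H^{-1}$ flow of the same energy has this instability. For $\varepsilon\ll\eta^2$, the largest growth rate is $\frac{4\sqrt2}{3}\eta^3\varepsilon^{-1/2}$ to leading order. When $3\eta^2/\varepsilon$ exceeds $1$ by a fixed margin, we construct exact solutions that leave the straight contour and develop wrinkles whose height is of the order of $(\eta^2\varepsilon)^{-1/4}$ interface widths. Consequently, for fixed small $\eta$ and on sufficiently long rectangles, the constant in any $L^2$ continuous-dependence estimate is exponentially large in $\varepsilon^{-1/2}$.

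## 1. Introduction

Variational segmentation moves a contour through an image until it reaches the boundary of a structure. Much of this motion takes place in homogeneous regions, where the data force is constant. A basic requirement on the dynamics is that a straight contour crossing such a region should remain straight under small perturbations.

Li, Sun, Song and Guo [1] combine softmax region fitting with a Cahn–Hilliard energy and use the mixed flow $\partial_tu_a=-(1-\Delta)\mu_a$. They prove energy dissipation and the existence and uniqueness of weak solutions. They also argue that the $H^{-1}$ component makes the interface evolution smoother, and they mention general mobilities $\alpha-\kappa\Delta$. This raises two questions. Can uniqueness be improved to stability of the contour? How large may the $H^{-1}$ component be?

For each component alone, straight fronts are stable; see [2, 3, 4] for the Allen–Cahn equation and [5] for the Cahn–Hilliard equation. Their combination was introduced in surface physics by Karali and Katsoulakis [6], who derived motion by mean curvature from it. Its one-dimensional layers with equal wells are studied in [7]. For the Cahn–Hilliard equation with equal wells, spectral estimates [8] also give error bounds that are polynomial in $1/\varepsilon$ [9].

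Transverse instability is known in other models. The mechanism at work below is that of Mullins and Sekerka [10], which was analyzed for solidification with heat loss in [11]. Taniguchi and Nishiura [12] and Taniguchi [13] proved instability of planar fronts in activator–inhibitor systems, and Carter et al. [14] gave long-wave criteria for two-component systems. Garcke, Lam, Nürnberg and Signori [15] studied unstable stationary planar interfaces in the sharp-interface limit of a Cahn–Hilliard equation with an active source. These results concern free boundary problems or systems with a second field. To our knowledge, transverse instability has not been established for the scalar Cahn–Hilliard/Allen–Cahn gradient flow.

We show that adding the two stable flows produces an unstable one. All results concern two complementary phases, a constant image, $\varepsilon\le1$, and a sufficiently small constant data force $\eta$. Our contributions are the following.

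- We construct a straight traveling contour and determine its dispersion relation, uniformly in $\varepsilon$. Spectral stability within the complementary class is lost at $3\eta^2=(1+O(\eta))\varepsilon$. This also determines the largest admissible ratio $\kappa/\alpha$.
- At a fixed margin above the threshold, we prove nonlinear instability. We follow the growing wrinkle until it is many interface widths high, well beyond the range in which the phase field is a small perturbation of the straight front.
- We deduce that, on sufficiently long rectangles, an initial perturbation of size $\exp(-\gamma\eta^3T/\sqrt\varepsilon)$ can change the labels at time $T$ on an area of order $\varepsilon^{3/4}$. Thus the uniqueness theorem of [1] cannot be improved to an $L^2$ stability estimate that is polynomial in $1/\varepsilon$ and uniform in the length of the image.

Section 2 reduces the model to a scalar equation and recalls the behavior of the unmixed flows. Section 3 proves the threshold. Section 4 contains the nonlinear construction and the lower bound, and Section 5 concludes.

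## 2. Motivation and Background

### 2.1 The Model on a Homogeneous Image

The flow of [1] is

$$
\partial_tu_a=-(1-\Delta)\mu_a,\qquad 
\mu_a=-\varepsilon^2\Delta u_a+W'(u_a)+\lambda\beta\Phi_a\Big(e_a-\sum_b\Phi_be_b\Big).
$$

Here $W(u)=\frac12u^2(1-u)^2$, $\Phi_a=e^{\beta u_a}/\sum_be^{\beta u_b}$, and $e_a=(I-c_a)^2+\gamma_aD_a$. The number $c_a$ is the $\Phi_a$-weighted mean of the image $I$, and $D_a$ is a bounded prior. Each point receives the label with the largest $\Phi_a$.

Take two phases, a constant image, $\gamma_1D_1\equiv0$ and $\gamma_2D_2\equiv e_0>0$. Then $c_1=c_2=I$, and the two data forces are $\mp\lambda\beta e_0\Phi_1\Phi_2$. Since $W'(1-u)=-W'(u)$, the *complementary* pair $(u_1,u_2)=(u,1-u)$ is a solution exactly when

$$
\partial_tu=-(1-\Delta)\mu,\qquad \mu=-\varepsilon^2\Delta u+G'(u),\qquad G=W-\eta g, \tag{2.1}
$$

where

$$
g(u)=\frac{\tanh(\beta(u-\frac12))}{2\tanh(\beta/2)},\qquad \eta=\frac{\lambda e_0}{2}\tanh\frac\beta2 .
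$$

Note that $g(1)-g(0)=1$. The region with label 1 is $\{u>\frac12\}$. We first study (2.1) on the plane and return to bounded domains in Section 4.3.

### 2.2 The Two Unmixed Flows

For small $\eta$, the $L^2$ flow $\partial_tu=-\mu$ is a bistable reaction–diffusion equation with a monotone traveling front $\bar u$. The sub- and supersolutions of Fife and McLeod [2] show that small perturbations satisfy

$$
\sup_{t\ge0}\|u(t)-\bar u(t)\|_\infty\le C\|u(0)-\bar u(0)\|_\infty . \tag{2.2}
$$

By scaling, $C$ is independent of $\varepsilon$. Under the $H^{-1}$ flow $\partial_tu=\Delta\mu$, the straight front joining the two coexisting phases is stationary and monotone. Its second variation is therefore nonnegative, and it has no growing mode.

The following heuristic, which is not used in the proofs, explains why the mixed flow differs. Away from a contour moving with speed $c\approx2\eta$, the chemical potential approximately solves $\mu_t=\Delta\mu-\mu$. It decays at rate about $1+c/2$ ahead of the contour and $1-c/2$ behind it. Because of this asymmetry, a bulge of large wave number $k$ collects an extra flux of order $\eta^2k$. Surface tension opposes it with a term of order $\varepsilon k^3$.

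## 3. The Stability Threshold

Fix $\beta>0$. Throughout, $0<\varepsilon\le1$ and $0<\eta\le\eta_0$, where $\eta_0$ is sufficiently small. In this section $\eta_0$, the positive constants $C,\gamma$, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\beta$. We set

$$
\delta=\eta\sqrt\varepsilon .
$$

### 3.1 The Traveling Contour

In the variables $(x,y,s)=(x_1/\varepsilon,x_2/\varepsilon,t/\varepsilon^2)$, equation (2.1) becomes

$$
u_s=-(\varepsilon^2-\Delta)\mu,\qquad \mu=-\Delta u+G'(u). \tag{3.1}
$$

For functions of $z\in\mathbb R$, write $f'=\partial f$ and $\langle f_1,f_2\rangle=\int f_1f_2\,dz$. The $L^2(\mathbb R)$ norm is $\|\cdot\|$. Let $N_q=(q^2-\partial^2)^{-1}$, which is convolution with $e^{-q|z|}/(2q)$, and put $|f|_q^2=\langle N_qf,\bar f\rangle$.

The profile $\phi_0=(1+e^z)^{-1}$ solves $\phi_0''=W'(\phi_0)$. The function $\psi_0=-\phi_0'>0$ satisfies

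$$
\int\psi_0=1,\qquad \|\psi_0\|^2=\tfrac16,\qquad W''(\phi_0)=1-6\psi_0 .
$$

**Lemma 3.1 (Traveling contour).** *Equation (3.1) has a smooth solution $\phi(x-\varepsilon cs)$ such that, with $\psi=-\phi'$,*

$$
\|\phi-\phi_0\|_{C^2}+\|\psi-\psi_0\|_{L^1\cap H^1}\lesssim\eta,\qquad c\asymp\eta,\qquad c=2\eta\,(1+O(\eta+\varepsilon)).
$$

*Its chemical potential is $m=-\varepsilon cN_\varepsilon\psi$.*

*Proof.* The operator $S=\varepsilon\partial N_\varepsilon$ is convolution with a kernel of $L^1$ norm one. We must solve $-\phi''+G'(\phi)=cS\phi$. Put $H_0=-\partial^2+W''(\phi_0)$ and $\phi=\phi_0+\varphi$, with $\varphi\perp\psi_0$. The equation becomes

$$
H_0\varphi-cS\phi_0=\eta g'(\phi_0+\varphi)+cS\varphi-\big[W'(\phi_0+\varphi)-W'(\phi_0)-W''(\phi_0)\varphi\big].
$$

The operator $H_0:C_b^2\to C_b$ is a compact perturbation of $1-\partial^2$, with kernel $\mathbb R\psi_0$ and range $\psi_0^\perp$. The number

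$$
b_0=-\langle S\phi_0,\psi_0\rangle=\frac12\iint e^{-\varepsilon|z-\tilde z|}\psi_0(z)\psi_0(\tilde z)\,dz\,d\tilde z
$$

is bounded below and equals $\frac12+O(\varepsilon)$. Hence the left side is an isomorphism in $(\varphi,c)$, with inverse bounded uniformly in $\varepsilon$. The contraction principle gives a solution with $\|\varphi\|_{C^2}+|c|\lesssim\eta$. Pairing the equation with $\psi_0$ gives $cb_0=\eta+O(\eta^2)$.

Next let $\chi=\psi-\psi_0$, so that $\|\chi\|_\infty\lesssim\eta$. The operator $\mathcal B=G''(\phi)-W''(\phi_0)-cS$ has norm $O(\eta)$ on $L^1$ and on $L^\infty$. Differentiating the profile equation gives

$$
(1-\partial^2+\mathcal B)\chi=6\psi_0\chi-\mathcal B\psi_0 .
$$

The right side is $O(\eta)$ in $L^1\cap L^\infty$. The Neumann series for the unique bounded solution converges in both spaces, so $\chi=O(\eta)$ in $W^{2,1}\cap W^{2,\infty}$. ∎

In the original variables, this solution is a straight contour moving with speed $c$. Define

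$$
H=-\partial^2+G''(\phi),\qquad \sigma=\|\psi\|^2=\tfrac16+O(\eta),\qquad r_q=\varepsilon c\,\partial N_q\psi .
$$

The profile equation gives $H\psi=-m'=r_\varepsilon$. Since $\partial N_q$ is antisymmetric, $r_q\perp\psi$. For $q\ge\varepsilon$, the operators $N_q$ and $\varepsilon c\,\partial N_q$ have norms at most $q^{-2}$ and $c$ on $L^2$ and on $L^\infty$. For $\varepsilon\le q\le2$, the kernel of $N_q$ and Lemma 3.1 give

$$
\begin{gathered}
|\psi|_q^2\asymp q^{-1},\qquad |\psi|_q^2=\frac{1+O(\eta+q)}{2q},\qquad \|N_q\psi\|\lesssim q^{-3/2},\\
\|r_q\|\lesssim\delta,\qquad \|r_\varepsilon'\|+\|r_\varepsilon\|_\infty\lesssim\varepsilon\eta .
\end{gathered}\tag{3.2}
$$

We always decompose $v\in H^1(\mathbb R)$ as $v=h\psi+w$, where $w=\Pi v$ is the projection onto $\psi^\perp$. Zero is the simple, isolated lowest eigenvalue of $H_0$. By Lemma 3.1, $H$ is therefore uniformly coercive on $H^1\cap\psi^\perp$. Using $H\psi=r_\varepsilon\perp\psi$, we obtain

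$$
\langle Hv,\bar v\rangle\ge\gamma\|w\|_{H^1}^2-C\delta^2|h|^2 . \tag{3.3}
$$

Also $|h|\,|\psi|_q\le|v|_q+\|w\|/q$ and $\delta^2/q\le\eta^2$. Hence

$$
\delta^2|h|^2\lesssim\delta^2q\,|v|_q^2+\eta^2\|w\|^2\qquad(\varepsilon\le q\le2). \tag{3.4}
$$

### 3.2 The Dispersion Relation

Linearize (3.1) in the moving frame $z=x-\varepsilon cs$. A perturbation $v(z,s)e^{ipy}$ solves $v_s=\mathcal L_pv$, where

$$
\mathcal L_p=\varepsilon c\,\partial-(q^2-\partial^2)(H+p^2),\qquad q=\sqrt{\varepsilon^2+p^2}.
$$

We consider $\mathcal L_p$ on $L^2$ with domain $H^4$. We have $\Lambda-\mathcal L_p=(q^2-\partial^2)\mathcal T$, where

$$
\mathcal T=\mathcal T(\Lambda,p)=H+p^2+\Lambda N_q-\varepsilon c\,\partial N_q .
$$

By elliptic regularity, $\Lambda$ is in the spectrum of $\mathcal L_p$ exactly when $\mathcal T:H^1\to H^{-1}$ is not invertible.

Let $\operatorname{Re}\Lambda\ge0$. Then $\mathcal T$ is uniformly coercive on $H^1\cap\psi^\perp$. The Lax–Milgram lemma gives a uniformly bounded operator $\mathcal R:H^{-1}\to H^1\cap\psi^\perp$ with $\Pi\mathcal T\mathcal R=\Pi$. Let $\mathcal R^t$ be the corresponding operator for the transpose $\mathcal T^t$, and set

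$$
v_*=\psi-\mathcal R\mathcal T\psi,\qquad v^*=\psi-\mathcal R^t\mathcal T^t\psi,\qquad d(\Lambda,p)=\langle\mathcal Tv_*,\psi\rangle .
$$

Both $\mathcal Tv_*$ and $\mathcal T^tv^*$ are multiples of $\psi$. It follows that

$$
\mathcal Tv_*=\sigma^{-1}d\,\psi,\qquad \langle\mathcal T(h\psi+w),v^*\rangle=d\,h . \tag{3.5}
$$

Thus $\mathcal T$ is invertible if $d\ne0$, and $v_*$ is an eigenfunction if $d=0$.

**Lemma 3.2 (Expansion of $d$).** *Suppose that $\operatorname{Re}\Lambda\ge0$ and*

$$
p^2\le\eta,\qquad |\Lambda|\le\eta q^2. \tag{3.6}
$$

*Then*

$$
d=\Lambda|\psi|_q^2\,(1+O(\eta))+p^2\left[\frac{1+O(\eta)}6-\frac{\delta^2\,(1+O(\eta+\sqrt\varepsilon))}{q(q+\varepsilon)}\right]. \tag{3.7}
$$

*Proof.* Put $\rho=r_\varepsilon-r_q=p^2N_qr_\varepsilon$. Then

$$
\mathcal T\psi=p^2\psi+\Lambda N_q\psi+\rho,\qquad \mathcal T^t\psi=p^2\psi+\Lambda N_q\psi+r_\varepsilon+r_q , \tag{3.8}
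$$

and so

$$
d=\sigma p^2+\Lambda|\psi|_q^2-\big\langle\mathcal R(\Lambda N_q\psi+\rho),\ \Lambda N_q\psi+r_\varepsilon+r_q\big\rangle .
$$

By (3.2) and (3.6), the terms of the last pairing that contain $\Lambda N_q\psi$ are

$$
O\big(|\Lambda|^2q^{-3}+|\Lambda|\delta q^{-3/2}\big)=O(\eta|\Lambda|/q).
$$

It remains to compute $\langle\mathcal R\rho,r_\varepsilon+r_q\rangle$.

Since $\rho\perp\psi$, we have $\mathcal R\rho-\rho=\mathcal R(1-\mathcal T)\rho$. Using $G''(\phi)-1=-6\psi_0+O(\eta)$, (3.2) and (3.6), we find

$$
\|\mathcal R\rho-\rho\|\lesssim\|\rho'\|+\|\rho\|_\infty+\eta\|\rho\|\lesssim\frac{p^2}{q^2}\,\delta\,(\sqrt\varepsilon+\eta).
$$

We may therefore replace $\mathcal R\rho$ by $\rho$ within the error of (3.7). Plancherel's theorem gives

$$
\langle\rho,r_\varepsilon+r_q\rangle=\frac{\varepsilon^2c^2}{2\pi}\int\left[\frac{\xi^2}{(\varepsilon^2+\xi^2)^2}-\frac{\xi^2}{(q^2+\xi^2)^2}\right]|\hat\psi(\xi)|^2d\xi .
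$$

The bracket is nonnegative and is at most $2p^2/q^2$ times its first term. Its integral is $\frac\pi2(\varepsilon^{-1}-q^{-1})$. Moreover, $|\hat\psi|^2=1+O(\eta+\min(1,\xi^2))$. Hence

$$
\langle\rho,r_\varepsilon+r_q\rangle=\frac{\varepsilon c^2}{4}\,\frac{p^2}{q(q+\varepsilon)}\,(1+O(\eta+\varepsilon)).
$$

Inserting the value of $c$ proves (3.7). ∎

**Lemma 3.3 (Location of the unstable spectrum).** *If $\operatorname{Re}\Lambda\ge0$ and $d(\Lambda,p)=0$, then (3.6) holds. The eigenfunction $v_*=\psi+w$ satisfies*

$$
\|w\|_{H^1}^2+p^2\|v_*\|^2+\operatorname{Re}\Lambda\,|v_*|_q^2\lesssim\delta^2 . \tag{3.9}
$$

*Proof.* The real part of $\langle\mathcal Tv_*,\bar v_*\rangle=0$ and (3.3) give (3.9). In particular $|p|\lesssim\delta$, and (3.4) then gives $|v_*|_q^2\gtrsim1/q$. The imaginary part gives

$$
|\operatorname{Im}\Lambda|\,|v_*|_q^2\le2\|r_q\|\,\|w\|+c\|w\|^2\lesssim\delta^2 .
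$$

Therefore $|\Lambda|\lesssim\delta^2q\le\eta^2q^2$. ∎

### 3.3 Stability and Instability

We call $\omega$ a *growth rate at wave number $k$* if $\varepsilon^2\omega$ is in the spectrum of $\mathcal L_{\varepsilon k}$. This corresponds to perturbations proportional to $e^{\omega t+ikx_2}$ in the original variables. Write $Q=Q(k)=\sqrt{1+k^2}$, so that $q=\varepsilon Q$.

**Theorem 3.4 (Sharp threshold).** *For every $\beta>0$ there are $\eta_0,C_0>0$ such that, for $0<\varepsilon\le1$ and $0<\eta\le\eta_0$, the traveling contour of (2.1) has the following properties.*

1. *If $3\eta^2\le(1-C_0\eta)\varepsilon$, every growth rate has negative real part, except for $\omega=0$ at $k=0$.*

2. *If $3\eta^2(1-C_0\eta)>\varepsilon$, the contour is spectrally unstable. Every $k\ne0$ with $\varepsilon Q(Q+1)\le6\eta^2(1-C_0\eta)$ has a positive eigenvalue*
$$
\omega=2\eta^2(Q-1)(1+O(\eta))-\frac\varepsilon3k^2Q\,(1+O(\eta)). \tag{3.10}
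$$
*The supremum of the real parts of all growth rates is*
$$
\frac{4\sqrt2}{3}\,\frac{\eta^3}{\sqrt\varepsilon}\,\big(1+O(\eta+\sqrt\varepsilon/\eta)\big).
$$

3. *For every $p$, solutions of the linearized equation satisfy, in the original time,*
$$
|v(t)|_q\le\exp\!\big(C_0\eta^2(1+\eta/\sqrt\varepsilon)\,t\big)\,|v(0)|_q .
$$

Up to scaling, $|\cdot|_q$ is the norm used in the uniqueness proof of [1], restricted to one Fourier mode.

*Proof.* **Step 1: stability.** Suppose that $d=0$ and $\operatorname{Re}\Lambda\ge0$. By Lemma 3.3, (3.7) applies. If $p=0$, it gives $\Lambda=0$. If $p\ne0$, use $q(q+\varepsilon)\ge2\varepsilon^2$ and $\eta^2/\sqrt\varepsilon\le\eta$ to obtain

$$
\operatorname{Re}\Lambda\,|\psi|_q^2\le p^2\Big(\frac{\eta^2}{2\varepsilon}-\frac16+C\eta\Big).
$$

The right side is negative when $C_0$ is large, which is a contradiction.

**Step 2: instability.** Under the assumptions of part 2, $\sqrt\varepsilon\lesssim\eta$ and $q\lesssim\delta$. The bracket in (3.7) becomes

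$$
\frac{1+O(\eta)}6-\frac{\eta^2(1+O(\eta))}{\varepsilon Q(Q+1)}. \tag{3.11}
$$

Thus $d(0,p)<0$ when $C_0$ is large. On the other hand, $d(\eta q^2,p)\ge\gamma\eta q-C\delta^2>0$. The function $d$ is real and continuous for real $\Lambda\ge0$, so it has a positive zero. Formula (3.10) follows from (3.7) and (3.2).

By Lemma 3.3, every growth rate with nonnegative real part satisfies (3.10), possibly with complex error terms. For $k\ge0$ we have $Q-1=k+O(1)$ and $k^2Q=k^3+O(k)$. The function $2\eta^2k-\varepsilon k^3/3$ is largest at $k^2=2\eta^2/\varepsilon$, which gives the stated supremum.

**Step 3: the upper bound.** Antisymmetry of $\partial N_q$ gives

$$
\frac12\frac{d}{ds}|v|_q^2=-\langle(H+p^2)v,\bar v\rangle .
$$

By (3.3), the right side is nonpositive unless $|p|\lesssim\delta$. In that case, (3.3) and (3.4) bound it by $C\delta^2(\varepsilon+\delta)|v|_q^2$. Substituting $s=t/\varepsilon^2$ finishes the proof. ∎

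**Remark 3.5 (The largest admissible mobility ratio).** For the mobility $\alpha-\kappa\Delta$, put $\ell=\sqrt{\kappa/\alpha}$. Rescaling space by $\ell$ and time by $\alpha$ gives (2.1) with $\varepsilon/\ell$ in place of $\varepsilon$. Among $\ell\ge\varepsilon$, spectral stability is therefore lost at

$$
\sqrt{\kappa/\alpha}=\frac{\varepsilon}{3\eta^2}\,(1+O(\eta)).
$$

**Remark 3.6 (Scope).** Instability of (2.1) is also instability of the two-channel system. The stability statement covers only perturbations that preserve $u_1+u_2=1$. The parameter tests in [1] use $\varepsilon\ge0.5$ and a time-discrete scheme, and we do not claim that the instability occurs in them.

## 4. Nonlinear Wrinkling

Linearization about $\phi$ describes only displacements smaller than the interface width. To go further, we use coordinates attached to the contour and construct an unstable solution as a convergent power series. The series follows the idea of the parameterization method [16]. The main task is to bound its radius of convergence from below as $\varepsilon\to0$.

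Fix $\theta>0$ and assume that

$$
3\eta^2\ge(1+\theta)\varepsilon . \tag{4.1}
$$

All constants, including $\eta_0$, may now depend on $\beta$ and $\theta$. Define $k_c>0$ by $\varepsilon Q(k_c)(Q(k_c)+1)=6\eta^2$. Then $k_c\asymp\eta/\sqrt\varepsilon\gtrsim1$. Choose

$$
k\in[\tfrac23k_c,\tfrac34k_c]. \tag{4.2}
$$

For small $\eta$, the expression (3.11) is at most $-\gamma$ at $k$, and at least $\gamma$ at $jk$ for $|j|\ge2$. Let $\omega>0$ be the eigenvalue given by Theorem 3.4. Then

$$
p_1:=\varepsilon k\asymp\delta,\qquad \Lambda_1:=\varepsilon^2\omega\asymp\delta^3,\qquad \varepsilon\lesssim\delta . \tag{4.3}
$$

### 4.1 Absence of Resonances

For integers $n\ge1$ and $|j|\le n$, the *mode* $(n,j)$ has parameters $\Lambda=n\Lambda_1$, $p=jp_1$ and $q=\sqrt{\varepsilon^2+p^2}$. For this mode, equip $H^1(\mathbb R)$ with the norm

$$
[v]^2=\|w\|_{H^1}^2+p^2\|v\|^2+\Lambda|v|_q^2 ,
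$$

and let $[\cdot]'$ be the dual norm. We have

$$
(\delta+|p|)|h|+(1+|p|)\|w\|+\|w'\|\lesssim[v],\qquad \Lambda^{1/2}|h|\lesssim(1+|p|)[v]. \tag{4.4}
$$

The bound on $\delta|h|$ follows from $|p|\gtrsim\delta$ if $j\ne0$, and from (3.4) and (4.3) if $j=0$. The second inequality follows from

$$
\sigma|h|=|\langle v,\psi\rangle|\le|v|_q\,(\|\psi'\|^2+q^2\|\psi\|^2)^{1/2}.
$$

**Lemma 4.1 (Uniform inverse).** *For every mode with $n\ge2$, the operator $\mathcal T$ is invertible and $[v]\lesssim[\mathcal Tv]'$.*

*Proof.* By (3.5), it suffices to prove the estimate. From (3.3),

$$
[v]^2\lesssim[\mathcal Tv]'\,[v]+\delta^2|h|^2 . \tag{4.5}
$$

If $p^2>\eta$, then $\delta^2\le\eta p^2$. If $p^2\le\eta$ and $\Lambda>\eta q^2$, then $\delta^2q\le\eta\Lambda$ and (3.4) applies. In both cases $\delta^2|h|^2\lesssim\eta[v]^2$, and this term can be absorbed.

It remains to treat the modes satisfying (3.6). We claim that

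$$
d\gtrsim M:=\delta^2+p^2+\Lambda/q .
$$

- For $|j|\ge2$, this follows from (3.7), since (3.11) is at least $\gamma$ and $|p|\gtrsim\delta$.
- For $j=0$, we have $d\asymp\Lambda/\varepsilon\gtrsim\delta^2$.
- For $|j|=1$, subtract the expansion of $d(\Lambda_1,p_1)=0$. This gives $d=(n-1)\Lambda_1|\psi|_q^2+O(\eta n\delta^2)\asymp n\delta^2\asymp M$.

Next, (3.8) and (3.2) give $\|\Pi v^*\|_{H^1}^2\lesssim\Lambda^2q^{-3}+\delta^2\lesssim M$. Together with (3.6), this implies $[v^*]^2\lesssim M$. Now (3.5) yields $|h|\lesssim M^{-1/2}[\mathcal Tv]'$. Hence $\delta|h|\lesssim[\mathcal Tv]'$, and (4.5) completes the proof. ∎

### 4.2 Existence of Wrinkled Solutions

**Theorem 4.2 (Nonlinear instability).** *For all $\beta,\theta>0$ there are $\eta_0,\gamma,C>0$ with the following property. Assume $0<\eta\le\eta_0$, (4.1) and (4.2), and put $a=\gamma(\eta^2\varepsilon)^{-1/4}$. Then (2.1) has a smooth bounded solution for $t\le0$, even and $2\pi/k$-periodic in $x_2$, of the form*

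$$
u=\phi(z)+w(z,x_2,t),\qquad z=\frac{x_1-ct}{\varepsilon}-h(x_2,t),
$$

*where*

$$
|h-ae^{\omega t}\cos kx_2|\le\tfrac14ae^{2\omega t},\qquad \|w(\cdot,x_2,t)\|_{H^1}\le C\delta^{1/2}e^{\omega t},\qquad \omega\asymp\eta^3\varepsilon^{-1/2}.
$$

*Moreover, $u>0.7$ for $z\le-1$ and $u<0.3$ for $z\ge1$.*

This solution converges to the straight contour as $t\to-\infty$. At $t=0$ its label boundary has wrinkles of height comparable to $\varepsilon a\asymp\varepsilon^{3/4}\eta^{-1/2}$.

*Proof.* **Step 1: coordinates attached to the contour.** We work with (3.1) and put

$$
z=x-\varepsilon cs-h(y,s),\qquad u=V:=\phi+w,\qquad \mu=m+\nu,\qquad v=h\psi+w,
$$

with $w\perp\psi$ for every $(y,s)$. In the variables $(z,y)$, the Laplacian becomes $\Delta+P_h$, where

$$
P_hf=-(h_yf')_y-(h_yf_y)'+(h_y^2f')' .
$$

Subtracting the equations of the traveling contour gives

$$
(\varepsilon^2-\Delta)\nu=-v_s+\varepsilon cw'+h_sw'+P_h(m+\nu), \tag{4.6}
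$$

$$
E:=-(\Delta+P_h)V+G'(V)-m-\nu=Hw-v_{yy}-\nu+A=0, \tag{4.7}
$$

where

$$
A=G'(\phi+w)-G'(\phi)-G''(\phi)w-h_y^2\phi''-P_hw .
$$

A direct estimate of $\langle A,\psi\rangle$ would allow only $h=O(1)$. We obtain a cancellation by pairing $E$ with $V'$ instead. Let $Y=w_y-h_yV'$. For $w$ smooth in $y$ with values in $H^2$, integration by parts gives

$$
\begin{gathered}
\langle Y_y-h_yY',V'\rangle=\partial_y\langle Y,V'\rangle,\qquad \langle V'',V'\rangle=0,\\
\langle G'(V),V'\rangle=\langle G'(\phi),\phi'\rangle=\langle m,\phi'\rangle .
\end{gathered}
$$

We have $(\Delta+P_h)V=V''+Y_y-h_yY'$ and $\langle m,w'\rangle=\langle r_\varepsilon,w\rangle=\langle Hw,\psi\rangle$. Therefore

$$
-\langle E,V'\rangle=\langle Hw-v_{yy}-\nu,\psi\rangle+B, \tag{4.8}
$$

where

$$
B=\partial_y\big(\langle w_y,w'\rangle+h_y\langle2\psi-w',w'\rangle\big)+\langle\nu,w'\rangle .
$$

We will solve (4.6) together with

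$$
Hw-v_{yy}-\nu+\Pi A+\sigma^{-1}B\psi=0, \tag{4.9}
$$

and recover (4.7) in Step 6.

**Step 2: spaces of series.** Consider series

$$
f=\sum_{n\ge1}\sum_{|j|\le n}f_{nj}(z)\,e^{n\Lambda_1s+ijp_1y}
$$

with the following norms, in which each term uses the parameters of its own mode:

$$
\begin{aligned}
\|f\|_{\mathcal X}&=\sum[f_{nj}],&\qquad \|f\|_{\mathcal Y}&=\sum\Lambda^{-1/2}\big(\|f_{nj}'\|^2+q^2\|f_{nj}\|^2\big)^{1/2},\\
\|f\|_{\mathcal X'}&=\sum[f_{nj}]',&\qquad \|f\|_{\mathcal Z}&=\sum\Lambda^{-1/2}|f_{nj}|_q .
\end{aligned}
$$

The map $(\varepsilon^2-\Delta)^{-1}:\mathcal Z\to\mathcal Y$ is an isometry, and $\|f\|_{\mathcal X'}\le\|f\|_{\mathcal Y}$. We also use

$$
|f'|_q\le\|f\|,\qquad q|f|_q\le\|f\| . \tag{4.10}
$$

When two modes, labeled $\mathrm a$ and $\mathrm b$, are multiplied, their parameters add. The product has $n\ge2$, $\Lambda\ge\max(\Lambda_{\rm a},\Lambda_{\rm b})$ and $p=p_{\rm a}+p_{\rm b}$.

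From now on let $\|v\|_{\mathcal X}\le\varrho$, with $\varrho$ below a small constant. By (4.4), the absolute values of the coefficients of $h_y$ sum to $O(\varrho)$.

**Step 3: the chemical potential.** Since $P_hm=(h_yr_\varepsilon)_y-(h_y^2r_\varepsilon)'$, we may split $\nu=\nu_1+\nu_2$ in (4.6) as

$$
\begin{aligned}
(\varepsilon^2-\Delta)\nu_1&=-v_s+\varepsilon cw'+(h_yr_\varepsilon)_y,\\
(\varepsilon^2-\Delta-P_h)\nu_2&=h_sw'-(h_y^2r_\varepsilon)'+P_h\nu_1 .
\end{aligned}
$$

We have $\|v_s\|_{\mathcal Z}\le\varrho$ and $\Lambda_1^{-1/2}(\varepsilon c+\|r_\varepsilon\|)\lesssim\delta^{-1/2}$. Hence (4.10) gives

$$
\|\nu_1\|_{\mathcal Y}\lesssim\delta^{-1/2}\varrho,\qquad \|(h_y^2r_\varepsilon)'\|_{\mathcal Z}\lesssim\delta^{-1/2}\varrho^2,\qquad \|P_hf\|_{\mathcal Z}\lesssim\varrho\|f\|_{\mathcal Y}.
$$

For $h_sw'$, use (4.4), (4.10) and $|p_{\rm a}|\le|p_{\rm b}|+q$:

$$
\Lambda^{-1/2}\Lambda_{\rm a}|h_{\rm a}|\,|w_{\rm b}'|_q\lesssim[v_{\rm a}]\,(1+|p_{\rm b}|+q)\,|w_{\rm b}'|_q\lesssim[v_{\rm a}][v_{\rm b}].
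$$

Thus $\|h_sw'\|_{\mathcal Z}\lesssim\varrho^2$. A Neumann series now determines $\nu_2$, and

$$
\|\nu_2\|_{\mathcal Y}\lesssim\delta^{-1/2}\varrho^2 .
$$

On each mode, $\nu_1=-\Lambda N_qv+\varepsilon c\,\partial N_qw-h(r_\varepsilon-r_q)$. Consequently $Hw-v_{yy}-\nu_1=\mathcal Tv$, and (4.9) becomes

$$
\mathcal Tv=\mathcal N(v):=\nu_2-\Pi A-\sigma^{-1}B\psi . \tag{4.11}
$$

**Step 4: the remaining nonlinear terms.** We test each mode against $\zeta=\tilde h\psi+\tilde w$ with $[\zeta]\le1$.

First, $\langle\Pi A,\zeta\rangle=\langle A,\tilde w\rangle$. The function $G'$ is holomorphic and bounded in a complex neighborhood of $[-1,2]$ that depends only on $\beta$. Since $H^1\subset L^\infty$, the $L^2$ norms of the coefficients of its Taylor remainder sum to $O(\varrho^2)$. The same holds for $h_y^2\phi''$. In $P_hw$, we move the outer derivative onto $\tilde w$ and apply (4.4). This gives $\|\Pi A\|_{\mathcal X'}\lesssim\varrho^2$.

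Second, $\langle\sigma^{-1}B\psi,\zeta\rangle=B\tilde h$. Since $|p\tilde h|\lesssim1$, the $y$-derivative in $B$ contributes $O(\varrho^2)$. For the last term of $B$, the second inequality of (4.4) and an integration by parts give

$$
|\tilde h|\,|\langle\nu_{\rm a},w_{\rm b}'\rangle|\lesssim\Lambda_{\rm a}^{-1/2}\Big(\|\nu_{\rm a}'\|\,(1+|p_{\rm b}|)\|w_{\rm b}\|+|p_{\rm a}|\,\|\nu_{\rm a}\|\,\|w_{\rm b}'\|\Big).
$$

These terms sum to $O(\varrho\|\nu\|_{\mathcal Y})$. Altogether,

$$
\|\mathcal N(v)\|_{\mathcal X'}\lesssim\delta^{-1/2}\varrho^2 . \tag{4.12}
$$

The estimates exhibit $\mathcal N$ as a convergent sum of bounded multilinear maps of degree at least two. Its Lipschitz constant on the ball of radius $\varrho$ is therefore $O(\delta^{-1/2}\varrho)$.

**Step 5: the fixed point.** Let $a=\gamma_0\delta^{-1/2}$, with $\gamma_0$ a small constant, and put

$$
v^{(1)}=a\,e^{\Lambda_1s}\cos(p_1y)\,v_* ,
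$$

where $v_*$ is the eigenfunction at $(\Lambda_1,p_1)$. Then $\mathcal Tv^{(1)}=0$, and (3.9) gives $\|v^{(1)}\|_{\mathcal X}\lesssim\gamma_0\delta^{1/2}$.

Consider the map $\tilde v\mapsto\mathcal T^{-1}\mathcal N(v^{(1)}+\tilde v)$ on real series that are even in $y$ and contain only modes with $n\ge2$. By Lemma 4.1 and Step 4, it is a contraction of the ball of radius $\gamma_0\delta^{1/2}$ in $\mathcal X$ when $\gamma_0$ is small. Its fixed point satisfies $\|\tilde v\|_{\mathcal X}\lesssim\gamma_0^2\delta^{1/2}$, and $v=v^{(1)}+\tilde v$ solves (4.11). By (4.4), for $s\le0$,

$$
|h-ae^{\Lambda_1s}\cos p_1y|\lesssim\gamma_0\,a\,e^{2\Lambda_1s},\qquad \|w\|_{H^1}\lesssim\delta^{1/2}e^{\Lambda_1s}.
$$

For small $\gamma_0$, these are the stated bounds.

**Step 6: return to the equation.** For $s<0$, the series for $h$, $w$ and $\nu$ are smooth in $(y,s)$, with values in $\mathbb R$, $H^1$ and $H^1$. Applying $\Pi$ to (4.9) gives $\Pi E=0$, so $E=b(y,s)\psi$. In particular $(1+h_y^2)w''\in L^2$, which justifies (4.8).

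Pairing (4.9) with $\psi$ and using (4.8) gives $b\,\langle\psi,\psi-w'\rangle=0$. Since $\|w'\|$ is small, $b=0$. Thus (4.6) and (4.7) hold, and repeated differentiation gives smoothness in $z$.

A translation in $s$ and $x$ that halves $a$ makes the solution smooth up to $s=0$. The last assertion holds because $\phi_0(1)<0.27$, $\phi_0(-1)>0.73$, and $V-\phi_0$ is uniformly small. ∎

### 4.3 A Lower Bound for Continuous Dependence

We now return to bounded images with the no-flux conditions $\partial_nu=\partial_n\mu=0$.

**Corollary 4.3 (Exponential amplification).** *For every $\beta>0$ there are $\eta_0,\gamma>0$ with the following property. Fix $0<\eta\le\eta_0$ and $L,T>0$. For all sufficiently small $\varepsilon$, and all $R$ sufficiently large depending on $\varepsilon$, there are two solutions $u,\bar u$ of (2.1) on $(-R,R)\times(0,L)$, with no-flux conditions, such that:*

1. *$\bar u$ is independent of $x_2$, and*
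$$
\|u(0)-\bar u(0)\|_{L^2\cap L^\infty}\le\exp(-2\gamma\eta^3T/\sqrt\varepsilon);
$$
2. *$u(T)>\frac23$ and $\bar u(T)<\frac13$ on a common set of area at least $\gamma L\varepsilon^{3/4}\eta^{-1/2}$.*

*In particular,*

$$
\|u(T)-\bar u(T)\|_{L^2}\ge\exp\!\big(\gamma\eta^3T/\sqrt\varepsilon\big)\,\|u(0)-\bar u(0)\|_{L^2}.
$$

*Proof.* **Step 1: solutions on the strip.** Take $\theta=1$. For small $\varepsilon$, the interval (4.2) contains a multiple $k$ of $\pi/L$. Consider the solution $u^\infty$ of Theorem 4.2 and the straight contour $\bar u^\infty=\phi((x_1-ct)/\varepsilon)$ for $-T\le t\le0$. Both are even about $x_2=0$ and $x_2=L$.

At $t=-T$, their difference is at most $C(1+\sqrt L)\,ae^{-\omega T}$ in $L^2\cap L^\infty$ of the strip. The prefactor is polynomial in $1/\varepsilon$, so it can be absorbed into the exponential. At $t=0$, we have $h\ge a/2$ wherever $\cos kx_2\ge\frac34$. For these $x_2$ and for $1\le x_1/\varepsilon\le a/2-1$, we have $u^\infty>0.7$ and $\bar u^\infty<0.3$.

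**Step 2: truncation of the strip.** Fix $\varepsilon$, and temporarily modify $G'$ outside $[-1,2]$ so that it is smooth and globally Lipschitz. Write (2.1) on $\mathbb R^2$ as

$$
u_t+\mathcal Au=-(1-\Delta)G'(u),\qquad \mathcal A=\varepsilon^2(\Delta^2-\Delta).
$$

For $0<t\le T$, the kernels of $e^{-t\mathcal A}$ and $(1-\Delta)e^{-t\mathcal A}$ have norms at most $C_{\varepsilon,T}$ and $C_{\varepsilon,T}\,t^{-1/2}$ in $L^1((1+|x|)\,dx)$. Duhamel's formula therefore gives a solution for every bounded continuous initial value. By the singular Gronwall inequality, any two such solutions satisfy

$$
|u^{(1)}-u^{(2)}|(x,t)\le C_{\varepsilon,T}\sup_{\tilde x}\frac{|u^{(1)}-u^{(2)}|(\tilde x,-T)}{1+|x-\tilde x|}\qquad(-T\le t\le0). \tag{4.13}
$$

Restrict $u^\infty(\cdot,-T)$ to $|x_1|\le R$ and extend it by repeated even reflection. By symmetry, the resulting solution $u^R$ satisfies the no-flux conditions on the rectangle.

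The initial values of $u^R$ and $u^\infty$ agree for $|x_1|\le R$. For $R\le|x_1|\le3R/2$, they differ by $o(1)$ as $R\to\infty$, because $u^\infty$ has uniform limits as $x_1\to\pm\infty$. They are bounded elsewhere. Hence (4.13) gives

$$
\sup_{|x_1|\le R,\ -T\le t\le0}|u^R-u^\infty|\longrightarrow0 .
$$

For large $R$, the values of $u^R$ thus stay in $[-1,2]$, and $u^R$ solves the unmodified equation. The same argument applies to $\bar u^\infty$. Translating time by $T$ proves both assertions, and the final inequality follows for small $\varepsilon$. ∎

During this time the contour travels only a distance of about $2\eta T$. Under the $L^2$ flow of the same energy, (2.2) bounds the amplification of small perturbations by a constant, however far the contour travels.

## 5. Conclusions

We examined the mixed $L^2$–$H^{-1}$ flow for two complementary phases on a constant image with a small constant data force. Although neither component destabilizes a straight contour, their sum was shown to do so once $3\eta^2$ exceeds $\varepsilon$. This threshold is exact, up to a relative error $O(\eta)$, for spectral stability within the complementary class.

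At a fixed margin above the threshold, we constructed solutions whose wrinkles reach many interface widths. They give an exponential lower bound for continuous dependence on long rectangles. In this setting, the $H^{-1}$ component is compatible with stable straight contours only while $\sqrt{\kappa/\alpha}$ stays below approximately $\varepsilon/(3\eta^2)$. We did not treat strong data forces, a rectangle of fixed length, or the later evolution of the wrinkles.
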